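# CAMO: Safe Offline Policy Improvement at the Minimax Rate for Every Level of Model Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safe policy improvement theorem for COMBO (Yu et al., 2021) bounds the loss against the behavior policy by a weighted sum of sampling error and model bias, minus a margin that is assumed to be positive. We give a polynomial-time algorithm, CAMO, whose loss is at most zero with high probability for every learned model, with no margin assumption and no weight to tune. We also determine how much improvement is compatible with this guarantee. Suppose there are $n$ transitions, $K$ state-action pairs and effective horizon $H$, and the model has unknown Hellinger error $\epsilon$. Put $\bar\epsilon=\min\{\epsilon,\sqrt{K/n}\}$. Up to logarithmic factors, the regret of CAMO against policies with concentrability $C$ is

$$\sqrt{H^3C}\Big(\bar\epsilon+\frac1{\sqrt n}\Big)+H^2C\,\bar\epsilon\sqrt{\frac Kn}+\frac{H^3C\sqrt K}{n},$$

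whenever this quantity is at most one. For large state spaces, we prove that every safe algorithm pays each term, including its powers of $H$ and $C$. In particular, the product of model bias and sampling error is an unavoidable cost of safety.

## 1 Introduction

In offline reinforcement learning (RL), a new policy is chosen from logged transitions, and it should be no worse than the policy that produced them. A learned dynamics model can generalize to states that the log barely covers. It can also be wrong, and its error is rarely known.

Yu et al. [1] introduced COMBO, which mixes logged and simulated transitions in proportions $f$ and $1-f$. Their safety bound contains $f$ times a sampling error and $1-f$ times a model error. Choosing $f$ well requires knowing the model error, and they leave its automatic selection open. Later work gives two stronger kinds of guarantee. Tabular pessimism is minimax optimal without a learned model, but needs data proportional to the number of states [2]. Pessimism over a model class needs less data and can have zero loss, but assumes that the class contains the truth [3, 4].

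Our main contribution is certified adaptive model-based optimization (CAMO), an algorithm that is safe for every model and whose regret adapts to the model's error. With an accurate model, the amount of data it needs grows as $\sqrt K$. As the error grows, a term proportional to $\epsilon^2K$ takes over. With a poor model, CAMO attains the tabular rate. Matching lower bounds show that all three regimes are intrinsic to the problem. The upper bounds concern CAMO; we make no new claim about the COMBO update itself.

## 2 Preliminaries

**Markov Decision Processes and Offline RL.** Let $\mathcal X=\mathcal S\times\mathcal A$ be finite, $K=|\mathcal X|$ and $H=1/(1-\gamma)$. The initial distribution $\mu_0$ is known. An unknown kernel $T(r,s'|x)$ gives the joint law of the reward $r\in[0,1]$ and the next state. A policy $\pi$ has normalized discounted occupancy $d^\pi$, action values $Q^\pi\in[0,H]^{\mathcal X}$ and return $J(\pi)$.

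We allow *partial policies*, which satisfy $\sum_a\pi(a|s)\le1$ and stop with the remaining probability. Assigning that probability to arbitrary actions gives an ordinary policy whose return is no smaller.

Write $d=d^{\pi_\beta}$ for the occupancy of the behavior policy. We call $\pi$ *$C$-covered* if $d^\pi\le Cd$. The data are two independent samples $\mathcal D_1,\mathcal D_2$, each of $n$ i.i.d. transitions $z=(x,r,s')$ from $p=d\otimes T$. The empirical law of $\mathcal D_1$ is $\bar p$, with an arbitrary kernel at unvisited pairs. We write $p[\varphi]$ for an expectation, use $\lesssim$ to hide universal constants, and set $L=\log(4nK/\delta)$ and $0/0=0$.

**Learned Models.** A model is any law $\hat p=\hat d\otimes\hat T$ chosen without looking at $\mathcal D_2$. With $\mathrm{Hel}^2(u,v)=\int(\sqrt{du}-\sqrt{dv})^2$, define

$$\epsilon=\mathrm{Hel}(p,\hat p),\qquad \epsilon_T=\mathrm{Hel}(d\otimes T,d\otimes\hat T),\qquad \epsilon_\chi^2=\chi^2(p\|\hat p).$$

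The triangle inequality and data processing give $\epsilon_T\le2\epsilon$. Also $\epsilon\le\epsilon_\chi$. The algorithm knows none of these numbers.

When $\pi_\beta$ is known, one can let $\hat d$ be its occupancy under $\hat T$. The chain rule for a geometrically stopped trajectory then gives $\epsilon^2\le H\,\mathbb E_d\mathrm{KL}(T\|\hat T)$.

For nonnegative vectors and $\theta\ge0$, let

$$\Delta_\theta(u,v)=\sum_y\frac{(u(y)-v(y))^2}{u(y)+v(y)+\theta},\qquad \Delta=\Delta_0 .$$

We have $\mathrm{Hel}^2\le\Delta\le2\,\mathrm{Hel}^2$ and $\Delta_\theta(u,v)=\Delta(u+\theta/2,v+\theta/2)$. Hence

$$\Delta_\theta(u,u')\le4\Delta_\theta(u,v)+4\Delta_\theta(v,u').\tag{1}$$

**The COMBO Guarantee.** Proposition 4.3 of [1] assumes that the penalty weight $\beta$ is large and that the expected penalty of the output exceeds that of $\pi_\beta$ by some $C_0>0$. It concludes that $J(\pi_{\rm out})\ge J(\pi_\beta)-\zeta$ with high probability. In its formal version,

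$$\zeta=O(\gamma fH^2)\,\mathbb E_{s\sim d^{\pi_{\rm out}}}\sqrt{\frac{|\mathcal A|(D_{\rm CQL}+1)}{|\mathcal D(s)|}}+O(\gamma(1-f)H^2)\,D_{\rm TV}(T,\hat T)-\beta C_0H,$$

where $D_{\rm CQL}$ is a divergence between $\pi_{\rm out}$ and $\pi_\beta$ at $s$.

## 3 Certified Adaptive Model-Based Optimization

CAMO proposes policies from the learned and empirical models. It then uses $\mathcal D_2$ to check the predictions on which each proposal depends.

**Policy Proposal:** For $p^\circ=d^\circ\otimes T^\circ\in\{\hat p,\bar p\}$ with mean reward $r^\circ$, and for a cap $B$, solve

$$\max_{0\le\rho\le Bd^\circ}H\langle\rho,r^\circ\rangle\quad\text{s.t.}\quad\sum_a\rho(s,a)\le(1-\gamma)\mu_0(s)+\gamma\sum_x\rho(x)T^\circ(s|x)\quad\forall s.\tag{2}$$

Let $\pi(a|s)$ be $\rho(s,a)$ divided by the right side of the constraint. Then $\pi$ is a partial policy with occupancy $\rho$ under $T^\circ$, and its model return $J^\circ(\pi)$ is the value of (2). Let $w=\rho/d^\circ$, and let $Q$ be the action-value function of $\pi$ under $T^\circ$.

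In general, a *tuple* $(\pi,w,Q,B)$ consists of a partial policy, a number $B\ge1$, and functions $0\le w\le B$ and $0\le Q\le H$. It is *exact for* a law $d'\otimes T'$ if $wd'$ and $Q$ are the occupancy and action values of $\pi$ under $T'$. Each proposal is exact for the model that produced it.

**Certified Policy Evaluation:** Given a tuple, set

$$V(s)=\sum_a\pi(a|s)Q(s,a),\qquad \xi(z)=r+\gamma V(s')-Q(x)\in[-H,H].$$

We map each transition $z=(x,r,s')$ to a random symbol in an alphabet of size $k=3K+2$, using the kernel

$$\begin{aligned}
F(x,\pm\,|z)&=\frac{w(x)}{6B}\Big(1\pm\frac{\xi(z)}H\Big),\qquad F(\mathrm{var}|z)=\frac{w(x)\xi(z)^2}{3BH^2},\\
F((\tilde s,\tilde a),\mathrm{in}\,|z)&=\frac{\pi(\tilde a|\tilde s)}{3B}\Big((1-\gamma)\mu_0(\tilde s)+\gamma w(x)\mathbf 1\{\tilde s=s'\}\Big).
\end{aligned}$$

Symbols $(\tilde x,\pm)$ with $\tilde x\ne x$ have probability zero. Each of the three groups has mass at most $1/3$, and a blank symbol $\perp$ receives the rest.

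We can compute $u^\circ=p^\circ F$, and $\mathcal D_2$ supplies samples from $u=pF$. The bias of our value estimate will be controlled by

$$\Gamma(u,u^\circ)=\inf_{\theta\ge0}\{H^3\Delta_\theta(u,u^\circ)+HK\theta\}.$$

To bound $\Gamma$, split the symbols into $\lceil96L\rceil$ groups, each with three batches of size $N=\lfloor n/(3\lceil96L\rceil)\rfloor$. Let $u_0,u_1,u_2$ be the empirical laws of the batches in a group. For each power of two $t\in[k^{-1/2},1]$, let $\hat D_t$ be the median over groups of

$$\sum_y\frac{(u_1(y)-u^\circ(y))(u_2(y)-u^\circ(y))}{u^\circ(y)+u_0(y)+t/N}.\tag{3}$$

For a sufficiently large universal constant $c_0$, put

$$U=\min_t\Big\{H^3\Big(128\hat D_t+\frac{30000\sqrt k}{N}\Big)+\frac{HKt}N\Big\},$$

$$\tilde J=J^\circ(\pi)+\frac Hn\sum_{z\in\mathcal D_2}w(x)\xi(z),\qquad \mathrm{rad}=c_0\Big(\sqrt{\frac{BH^3L}n}+\frac{BH^3L}n+BU\Big).\tag{4}$$

**Policy Improvement Using the Certificates:** A proposal is deployed only if its lower bound exceeds an upper bound on $J(\pi_\beta)$. Retaining $\pi_\beta$ does not require knowing its action probabilities.

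> **Algorithm 1: CAMO**
>
> **Require:** $\mathcal D_1,\mathcal D_2$, a model $\hat p$, and $\delta\in(0,1)$.
> 1. If $N=0$, retain $\pi_\beta$, report $\hat G=0$ and stop.
> 2. Solve (2) for each $p^\circ\in\{\hat p,\bar p\}$ and $B\in\{2,4,\dots,2^{\lceil\log_2n\rceil+1}\}$.
> 3. Compute (4) for each proposal. Let $J^-$ be the largest value of $\tilde J-\mathrm{rad}$.
> 4. Let $J_\beta^+=\frac Hn\sum_{z\in\mathcal D_2}r+H\sqrt{L/n}$, and report $\hat G=\max\{0,J^--J_\beta^+\}$.
> 5. If $\hat G>0$, output a completion of the proposal attaining $J^-$. Otherwise retain $\pi_\beta$.

For a model given as a table, all steps take polynomial time.

## 4 Theoretical Analysis of CAMO

We first show that the certificates are valid for every model. We then give the improvement guarantee and its converse. The proofs are in Appendix A.

### 4.1 CAMO Optimizes a Lower Bound

**Proposition 4.1.** *Let $N\ge1$. With probability at least $1-\delta/4$, every proposal satisfies $|J(\pi)-\tilde J|\le\mathrm{rad}$. On the same event, with $\Delta=\Delta(u,u^\circ)$,*

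$$\mathrm{rad}\lesssim\sqrt{\frac{BH^3L}n}+\frac{BH^3L\sqrt K}n+B\min\Big\{H^3\chi^2(u\|u^\circ),\ H^3\Delta+H^2\sqrt{\frac{\Delta KL}n}\Big\}.$$

The corresponding lower bound in [1] needs $\beta$ to exceed a threshold that depends on the model error. Here the radius is computed from the data.

### 4.2 Safe Policy Improvement Guarantees

Define

$$\begin{aligned}
\mathcal E_{\rm model}(C)&=\underbrace{\sqrt{H^3C}\Big(\epsilon_T+\sqrt{\tfrac Ln}\Big)+H^3C\epsilon^2}_{\rm(i)}+\underbrace{C\min\Big\{H^2\epsilon\sqrt{\tfrac{KL}n},\,H^3\epsilon_\chi^2\Big\}}_{\rm(ii)}+\underbrace{\frac{H^3CL\sqrt K}n}_{\rm(iii)},\\
\mathcal E_{\rm data}(C)&=\sqrt{\frac{H^3CKL}n}+\frac{H^3CKL}n .
\end{aligned}$$

**Proposition 4.2 (Main result: safe improvement with any model).** *There is a universal constant $c$ such that, for every MDP and every model, the following hold with probability at least $1-\delta$.*

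*(a) $J(\pi_{\rm out})\ge J(\pi_\beta)+\hat G\ge J(\pi_\beta)$.*

*(b) Simultaneously for all $C\ge1$ and all $C$-covered policies $\pi$,*

$$\hat G\ \ge\ J(\pi)-J(\pi_\beta)-c\min\{\mathcal E_{\rm model}(C),\mathcal E_{\rm data}(C)\}.$$

Part (a) is a $\zeta$-safe guarantee with an observable $\zeta=-\hat G\le0$. Part (b) replaces the choice of $f$ by a minimum that is attained automatically. It applies to all covered policies at once, including any covered policy that COMBO produces for any $\beta$ and $f$.

Term (i) accounts for planning in the model and estimating one value. The error of $\hat d$ enters it only at second order. Term (ii) is at most a product of model bias and sampling error. Term (iii) is the cost of checking a model that is exactly right.

For a simpler form, let $\bar\epsilon=\min\{\epsilon,\sqrt{K/n}\}$ and

$$R=\sqrt{H^3C}\Big(\bar\epsilon+\frac1{\sqrt n}\Big)+H^2C\bar\epsilon\sqrt{\frac Kn}+\frac{H^3C\sqrt K}n .\tag{5}$$

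Use $\mathcal E_{\rm model}$ when $\epsilon\le\sqrt{K/n}$ and $\mathcal E_{\rm data}$ otherwise. This gives

$$J(\pi)-J(\pi_{\rm out})\lesssim L(R+R^2).\tag{6}$$

If $\epsilon$ is replaced by $\epsilon_\chi$, then (6) holds with the middle term of (5) deleted.

### 4.3 The Guarantee Is Minimax Optimal

**Proposition 4.3.** *Let $H\ge300$, $C\ge3$, $|\mathcal A|=2$, $|\mathcal S|\ge H^9$, $n\ge1$ and $\epsilon\ge0$. Put $R'=c\min\{H,R\}/\log^2K$ for a small universal $c>0$. Consider any algorithm that receives the data, a model, $\pi_\beta$ and these parameters, and returns a stationary randomized policy. At least one of the following holds.*

*(a) On some instance, $J(\pi_{\rm out})\le J(\pi_\beta)-R'$ with probability at least $1/4$.*

*(b) On some instance with $\mathrm{Hel}(p,\hat p)\le\epsilon$ and a $C$-covered optimal policy $\pi^*$, we have $J(\pi_{\rm out})\le J(\pi^*)-R'$ with probability at least $1/4$.*

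*If the middle term of (5) is deleted, the statement holds without the factor $\log^2K$ and with $\chi^2(p\|\hat p)\le\epsilon^2$ in (b).*

A safe algorithm cannot satisfy (a). In this parameter range, (5) is therefore the minimax regret of safe algorithms, up to logarithms, whenever $R\le1$. The product term is necessary under a Hellinger bound on the model error and absent under a $\chi^2$ bound.

Equivalently, safe improvement with regret $\kappa\le1$ has the following sample complexity, ignoring logarithms.

| Model error | Transitions necessary and sufficient |
|---|---|
| $\epsilon\ll\kappa/\sqrt{H^3C}$ | $\dfrac{H^3C}{\kappa^2}+\dfrac{H^3C\sqrt K}{\kappa}+\dfrac{H^4C^2\epsilon^2K}{\kappa^2}$ |
| $\epsilon\gg\kappa/\sqrt{H^3C}$ | $\dfrac{H^3CK}{\kappa^2}$ |

## 5 Related Work

**Safe and tabular offline RL.** Testing a proposal on held-out data and otherwise retaining the baseline goes back to Thomas et al. [5]. Count-based safety guarantees appear in [6, 7]. Li et al. [2] prove the minimax sample complexity $\tilde\Theta(H^3|\mathcal S|C/\kappa^2)$ for a deterministic optimal comparator. Our term $\mathcal E_{\rm data}$ recovers that rate for bounded $|\mathcal A|$ and $\kappa\le1$, and the improvement over it comes from $\mathcal E_{\rm model}$. Occupancy programs with bounded density ratios are used in [8].

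**Model-based offline RL.** ARMOR [4], which builds on [3], has zero loss and regret $\tilde O(H^2\sqrt{C\log|\mathcal M|/n})$ when the model class $\mathcal M$ contains the truth. Wang et al. [9] use triangular discrimination to sharpen the horizon dependence, also under realizability. These bounds do not depend on $K$. Proposition 4.3 shows that such dependence is necessary if safety must also hold when realizability fails.

For comparison, suppose $\pi_\beta$ is known and $\hat p$ maximizes likelihood over the joint laws induced by $\mathcal M$. CAMO is safe whether or not the class is correct. If it is correct, then $\epsilon^2\lesssim\log(|\mathcal M|/\delta)/n$ with high probability. The regret is then $\tilde O(\sqrt{H^3C\log|\mathcal M|/n})$ plus $K$-dependent terms of order $1/n$.

Lyu et al. [10] show that a model of unknown accuracy cannot reduce the worst-case number of simulator calls when near-optimality is required on every instance. We require safety on every instance and allow regret to depend on the model error.

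**Evaluation and distribution testing.** The estimate $\tilde J$ is the doubly robust estimator [11]. Higher-order corrections to it appear in [12], and Liu et al. [13] test the bias of such estimators with U-statistics. Our statistic (3) combines the $\chi^2$-tolerant tests of [14, 15] with sample-based flattening [16].

Canonne et al. [17] determine the cost of tolerance in total variation testing. Their work is the closest analogue of our product term, and our lower bound for that term uses the same general method of Poissonization and moment matching. The total variance argument and the self-loop construction below are adapted from [18].

## 6 Conclusion

Safe policy improvement is possible with an arbitrary learned model, and (5) describes its cost as a function of the model error. Several cases remain open. Our bounds match for regret at most one, on a return scale of $H$. The lower bound uses two actions, a large state space and stationary outputs. We assume independent transitions, and whole trajectories may permit better rates. We have not optimized constants or evaluated CAMO experimentally.

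## Appendix A: Proofs from Section 4

### A.1 Useful Lemmas and Their Proofs

Fix a partial policy $\pi$, a kernel $T'$ with mean reward $r'$, and a vector $m\ge0$ on $\mathcal X$. Define

$$P(x,(s',a'))=T'(s'|x)\pi(a'|s'),\qquad \iota=\mu_0\pi,\qquad q=(1-\gamma)\iota+\gamma mP,$$

$$e_Q=r'+\gamma PQ-Q,\qquad\Lambda(Q)=\langle\iota,Q\rangle+H\langle m,e_Q\rangle .$$

If $m$ is the occupancy of $\pi$, then $q=m$ and $\Lambda$ is constant. The first lemma is a stable version of this fact. It assumes nothing about the actual occupancy.

**Lemma A.1 (Second-order simulation lemma).** *For $Q,Q'\in[0,H]^{\mathcal X}$ and $\theta\ge0$,*

$$|\Lambda(Q')-\Lambda(Q)|\le H\langle m,|e_{Q'}|\rangle+7H^3D_\theta+HK\theta,\qquad D_\theta=\sum_x\frac{(q-m)^2+(me_Q/H)^2}{q+m+\theta}.$$

*Proof.* Let $\psi=Q'-Q$, $A=\langle m,|e_{Q'}|\rangle$, $D=D_\theta$ and $W=\langle q+m+\theta,\psi^2\rangle$. Since $e_{Q'}-e_Q=\gamma P\psi-\psi$,

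$$|\Lambda(Q')-\Lambda(Q)|=H|\langle q-m,\psi\rangle|\le H\sqrt{DW}.$$

Square the identity $\psi+(e_{Q'}-e_Q)=\gamma P\psi$. Jensen's inequality and $|\psi|\le H$ give

$$\psi^2\le\gamma^2P\psi^2+2\psi e_Q+2H|e_{Q'}|.$$

Integrating against $m$ and using $\gamma mP\le q$, we obtain

$$\langle q,\psi^2\rangle/H\le\langle q-m,\psi^2\rangle+2\langle me_Q,\psi\rangle+2HA.$$

By Cauchy–Schwarz, both inner products on the right are at most $H\sqrt{DW}$ in absolute value. Hence

$$W=2\langle q,\psi^2\rangle-\langle q-m,\psi^2\rangle+\theta\sum_x\psi^2\le6H^2\sqrt{DW}+H^2(4A+K\theta).$$

It follows that $\sqrt W\le6H^2\sqrt D+H\sqrt{4A+K\theta}$. Therefore $\sqrt{DW}\le7H^2D+A+K\theta/4$. ∎

The smoothing parameter costs only $HK\theta$. This is what produces the sharp factor $H^2$ in the product term.

**Lemma A.2.** *Let $(\pi,w,Q,B)$ be exact for a law $p^\circ=d^\circ\otimes T^\circ$, and let $p'=d'\otimes T'$ be any law. Define $\Lambda$ using $T'$ and $m=wd'$. Write $\Gamma$ and $\Delta_\theta$ for their values at $(p'F,p^\circ F)$.*

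*(a) For every $Q'\in[0,H]^{\mathcal X}$,*
$$|\Lambda(Q')-J^\circ(\pi)-Hp'[w\xi]|\le H\langle m,|e_{Q'}|\rangle+168B\Gamma .$$

*(b) We have $p^\circ[w\xi^2]\le2H$, and $p'[w\xi^2]\le6H+3BH^2(\theta+\Delta_\theta)$ for all $\theta\ge0$.*

*Proof.* (a) On the symbols $(x,\pm)$ and $(x,\mathrm{in})$, the vector $3B\,p'F$ equals $m_\pm=m(1\pm e_Q/H)/2$ and $q$. By exactness, $3B\,p^\circ F$ equals $m^\circ/2$ and $m^\circ$ there, where $m^\circ=wd^\circ$. With $\theta'=3B\theta$,

$$S:=\Delta_{\theta'}(m_+,m^\circ/2)+\Delta_{\theta'}(m_-,m^\circ/2)+\Delta_{\theta'}(q,m^\circ)\le3B\Delta_\theta .$$

By Cauchy–Schwarz, the first two summands together are at least $\Delta_{2\theta'}(m,m^\circ)$. So (1) gives $\Delta_{2\theta'}(q,m)\le4S$ and $\Delta_{\theta'}(m_+,m_-)\le4S$. Thus $D_{2\theta'}\le24B\Delta_\theta$. Now apply Lemma A.1 with $2\theta'$, note that $\Lambda(Q)=J^\circ(\pi)+Hp'[w\xi]$, and take the infimum over $\theta$.

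(b) Let $P^\circ$ be the transition matrix of $\pi$ under $T^\circ$. Under that kernel,

$$\mathbb E[\xi^2|x]=\mathbb E[(r+\gamma V(s'))^2|x]-Q(x)^2\le2H+\gamma(P^\circ Q^2)(x)-Q(x)^2.$$

Integrate against $m^\circ$, which has mass at most one and satisfies $\gamma m^\circ P^\circ\le m^\circ$. This proves the first claim.

Let $a$ and $b$ be the probabilities of the symbol var under $p'F$ and $p^\circ F$. Then $a-b\le\sqrt{\Delta_\theta(a+b+\theta)}\le(\Delta_\theta+a+b+\theta)/2$. So $a\le3b+\theta+\Delta_\theta$, and multiplying by $3BH^2$ proves the second claim. ∎

**Lemma A.3 (Testing lemma).** *Fix $u,u^\circ$ and let $\Delta=\Delta(u,u^\circ)$. With probability at least $1-3Ke^{-3L}$,*

$$\Gamma(u,u^\circ)\le U\lesssim\frac{H^3\sqrt K}N+\min\Big\{H^3\chi^2(u\|u^\circ),\ H^3\Delta+H^2\sqrt{\frac{\Delta K}N}\Big\}.$$

*Proof.* Fix $t$ and one group. Put $\theta=t/N$, $a=\sqrt k/N$, $g=u^\circ+u_0+\theta$ and $D=\sum_y(u-u^\circ)^2/g$.

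*Lower bound on $D$.* Each symbol has $u_0>32u$ with probability at most $1/32$. By Markov's inequality, with probability at least $15/16$ such symbols contribute at most half of $\Delta_\theta(u,u^\circ)$. On the other symbols, $g\le32(u+u^\circ+\theta)$. On this event, $\Delta_\theta\le64D$.

*Upper bound on $D$.* We always have $D\le\chi^2(u\|u^\circ)$. For a symbol with $u>0$, the count $X=Nu_0$ is binomial, so

$$\mathbb E\frac1g\le\frac{(1-u)^N}\theta+2N\,\mathbb E\frac1{X+1}\le\frac1{tu}+\frac2u\le\frac3{tu}.$$

Since also $g\ge u^\circ$, every symbol has $(u+u^\circ)\mathbb E[1/g]\le4/t$. Thus $D\le64\Delta/t$ with probability at least $15/16$.

*Concentration.* Condition on $u_0$. The statistic (3) equals $\langle v+Z_1,v+Z_2\rangle$, where $v=(u-u^\circ)/\sqrt g$. The vectors $Z_1,Z_2$ are independent and centered, with covariance $\Sigma\preceq\mathrm{diag}(u/g)/N$. The statistic therefore has mean $D$ and variance $2v^\top\Sigma v+\|\Sigma\|_F^2$. Since $t\ge k^{-1/2}$,

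$$\|\Sigma\|_F\le\frac{\sqrt k+\sqrt{D/\theta}}N\le a+\sqrt{Da}\le\frac{D+440a}{40}.$$

The variance is at most $(D+440a)^2/16$. By Chebyshev's inequality, (3) is within $D/2+220a$ of $D$ with probability at least $3/4$.

The three events hold together with probability at least $5/8$. Hoeffding's inequality over the groups shows that, except with probability $e^{-3L}$,

$$\Delta_\theta\le128\hat D_t+30000a\lesssim\min\{\chi^2(u\|u^\circ),\Delta/t\}+a .$$

A union bound over the at most $3K$ values of $t$ gives $U\ge\Gamma$. For the $\chi^2$ upper bound, take the smallest $t$. For the other, round $\min\{1,k^{-1/2}+H\sqrt{\Delta N/K}\}$ up to a power of two. ∎

### A.2 Proof of Proposition 4.1

Condition on $\mathcal D_1$ and the model, and fix a proposal. Apply Lemma A.2(a) with $p'=p$ and $Q'=Q^\pi$. Then $e_{Q'}=0$ and $\Lambda(Q')=J(\pi)$, so

$$|J(\pi)-J^\circ(\pi)-Hp[w\xi]|\le168B\Gamma.\tag{7}$$

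Lemma A.2(b) gives $p[(w\xi)^2]\le6BH+3B^2H\Gamma$, and $|w\xi|\le BH$. By Bernstein's inequality, except with probability $e^{-3L}$,

$$\begin{aligned}|\tilde J-J^\circ(\pi)-Hp[w\xi]|&\lesssim\sqrt{BH^3L/n}+B\sqrt{\Gamma H^3L/n}+BH^2L/n\\&\lesssim\sqrt{BH^3L/n}+B\Gamma+BH^3L/n .\end{aligned}$$

Both claims now follow from Lemma A.3 and $N\gtrsim n/L$. There are at most $4n$ proposals, so the total failure probability is at most $16nKe^{-3L}\le\delta/4$. ∎

### A.3 Proof of Proposition 4.2

Put $(\eta_1,\eta_2)=(\epsilon_T,\epsilon)$ when $p^\circ=\hat p$, and $\eta_1=\eta_2=\sqrt{KL/n}$ when $p^\circ=\bar p$.

**Lemma A.4.** *With probability at least $1-\delta/2$, both models satisfy the following.*

*(a) Every tuple has $\Delta(pF,p^\circ F)\lesssim\eta_2^2$.*

*(b) Every tuple that is exact for $p$ or for $p^\circ$ has $H|(p-p^\circ)[w\xi]|\lesssim\sqrt{BH^3}\,\eta_1+BH^2\eta_2^2$.*

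*Proof.* Once (a) is known, Lemma A.2(b) with $\theta=0$ gives, for the tuples in (b),

$$p[(w\xi)^2]\lesssim BH+B^2H^2\eta_2^2.\tag{8}$$

*The learned model.* Part (a) is data processing. For (b), we use

$$|(u-v)[\varphi]|\le2\,\mathrm{Hel}(u,v)\sqrt{u[\varphi^2]}+\mathrm{Hel}^2(u,v)\|\varphi\|_\infty,\tag{9}$$

which follows from $u-v=2\sqrt u(\sqrt u-\sqrt v)-(\sqrt u-\sqrt v)^2$. With $\hat e(x)=\mathbb E_{\hat T}[\xi|x]$,

$$(p-\hat p)[w\xi]=(p-d\otimes\hat T)[w\xi]+(d-\hat d)[w\hat e].$$

By (8) and (9), the first term is $O(\sqrt{BH}\epsilon_T+BH\epsilon^2)$. If the tuple is exact for $\hat p$, the second term vanishes. If it is exact for $p$, then $|\hat e(x)|\le H\min\{1,2\,\mathrm{Hel}(T(\cdot|x),\hat T(\cdot|x))\}$, and (9) bounds the second term by $4BH\epsilon\epsilon_T+BH\epsilon^2$.

*The empirical model.* Consider all functions $\varphi(z)=\sum_yF(y|z)h(y)$, where $F$ comes from a tuple and $|h|\le1$. Set $h_1(s)=\sum_a\pi(a|s)[h((s,a),\mathrm{in})-h(\perp)]$. Then $\varphi(z)$ is a fixed polynomial, of bounded degree and with bounded coefficients, in $r$ and

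$$\frac{w(x)}B,\quad\frac{Q(x)}H,\quad\frac{V(s')}H,\quad h(x,\pm),\quad h(\mathrm{var}),\quad h(\perp),\quad h_1(s'),\quad\frac{\mu_0[h_1]}B .$$

The class thus has $O(K)$ bounded parameters, and it has a $1/n$-net in supremum norm of size $\exp(O(KL))$. Bernstein's inequality on the net gives, with probability at least $1-\delta/2$ and for all such $\varphi$,

$$|(p-\bar p)[\varphi]|\lesssim\eta_2\sqrt{p[\varphi^2]}+\eta_2^2 .$$

For (a), take $h=(pF-\bar pF)/(pF+\bar pF)$. The left side is then $\Delta(pF,\bar pF)$, and Jensen's inequality bounds $p[\varphi^2]$ by the same quantity. Solving the resulting inequality proves (a). For (b), take $h=\pm1$ on the symbols $(x,\pm)$ and zero elsewhere. Then $\varphi=w\xi/(3BH)$, and (8) finishes the proof. ∎

A policy that is covered in the true MDP need not be covered in the model. The next lemma handles this by duality.

**Lemma A.5.** *On the event of Lemma A.4, let $\pi$ be $C$-covered and $B\ge2C$. Then the value of (2) is at least $J(\pi)-O(\sqrt{CH^3}\eta_1+CH^3\eta_2^2)$.*

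*Proof.* The tuple $(\pi,w,Q^\pi,C)$ with $w=d^\pi/d$ is exact for $p$. Use the notation of Section A.1 with $T'=T^\circ$ and $m=wd^\circ$. Every feasible point of

$$\max\{H\langle\rho,r^\circ\rangle:\ 0\le\rho\le2m,\ \ \rho\le(1-\gamma)\iota+\gamma\rho P\}$$

is feasible for (2). By linear programming duality, the value of this program is

$$\min_{Q'\ge0}\{\langle\iota,Q'\rangle+2H\langle m,(e_{Q'})_+\rangle\}.$$

Replacing $Q'$ by $\min\{Q',H\}$ increases neither term, because $1+\gamma H=H$. So we may assume $Q'\le H$.

The objective equals $\Lambda(Q')+H\langle m,|e_{Q'}|\rangle$. Apply Lemma A.2(a) with $p$ as the exact law and $p^\circ$ as the other law. It bounds the objective below by

$$J(\pi)+Hp^\circ[w\xi]-168\,CH^3\Delta(pF,p^\circ F).$$

Since $p[w\xi]=0$, Lemma A.4 gives the claim. ∎

We now prove the proposition. If $N=0$, both error terms are $\gtrsim H$ and there is nothing to prove. Otherwise, note that $J(\pi_\beta)=Hp[r]$. By Hoeffding's inequality, except with probability $\delta/8$,

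$$J(\pi_\beta)\le J_\beta^+\le J(\pi_\beta)+2H\sqrt{L/n}.$$

Intersect this event with those of Proposition 4.1 and Lemma A.4.

**Step 1: Safety.** If $\hat G>0$, then $J(\pi_{\rm out})\ge J^-=J_\beta^++\hat G\ge J(\pi_\beta)+\hat G$. Otherwise $\pi_{\rm out}=\pi_\beta$. This proves (a).

**Step 2: Improvement.** For $C>n$, both error terms exceed $H$. For $C\le n$, choose $B\in[2C,4C)$ from the grid, and let $\pi_B$ be the corresponding proposal from either model. Its tuple has $p^\circ[w\xi]=0$. By (7), Lemma A.4 and Lemma A.5,

$$J(\pi_B)\ge J(\pi)-O(\sqrt{CH^3}\eta_1+CH^3\eta_2^2).$$

Moreover, $J^-\ge J(\pi_B)-2\,\mathrm{rad}$. Bound the radius by Proposition 4.1 with $\Delta\lesssim\eta_2^2$. For the learned model, also use $\chi^2(pF\|\hat pF)\le\epsilon_\chi^2$.

The learned model gives $J^-\ge J(\pi)-O(\mathcal E_{\rm model})$, and the empirical model gives $J^-\ge J(\pi)-O(\mathcal E_{\rm data})$. Subtracting the upper bound on $J_\beta^+$ proves (b). ∎

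### A.4 Proof of Proposition 4.3

In this section, $n$ denotes the total number of transitions, which changes only constants. Other auxiliary letters are local to each step. It suffices to prove the claim for each term of $R$ separately, since the largest is at least $R/4$.

**Step 0: A common reduction.** Each construction is a family of MDPs with actions $\pm$, which we call *gadgets*. Gadgets in a family have the same initial distribution, behavior policy and behavior value $v_0$. Write $v^\pi$ and $v^*$ for the value of $\pi$ and the optimal value in a gadget.

Add a start state $s_0$ and two absorbing states, with rewards $v_0/H$ and $0$. The start state pays nothing. With probability $\alpha$, action $+$ at $s_0$ enters the gadget and action $-$ enters the first absorbing state. With probability $1-\alpha$, either action enters the second. Set $\pi_\beta(+|s_0)=3/C$. Wherever the actions are equivalent, the behavior and optimal policies play $+$. Unused states are unreachable.

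A gadget whose optimal policy is $3$-covered gives an MDP whose optimal policy is $C$-covered. With $\pi_0=\pi(+|s_0)$,

$$\begin{aligned}J(\pi)-J(\pi_\beta)&=\gamma\alpha\pi_0(v^\pi-v_0),\\ J(\pi^*)-J(\pi)&=\gamma\alpha[(1-\pi_0)(v^*-v_0)+\pi_0(v^*-v^\pi)].\end{aligned}\tag{10}$$

A data point comes from the gadget with probability $3\gamma\alpha/C$. The other data points have the same law throughout the family.

We will use the following *two-prior argument*. Fix a model, a null prior and an alternative prior whose data laws are within $1/10$ in total variation. Let $\Pi$ be a set of policies. Suppose that, outside events of probability $1/10$ under the respective priors:

- null instances meet the conditions of (b), and an output outside $\Pi$ has regret at least $g$;
- under the alternative, an output in $\Pi$ loses at least $g$ against $\pi_\beta$.

If the output lies in $\Pi$ with null probability at most $1/2$, the regret event has probability at least $0.4$. Otherwise the loss event has probability at least $0.3$. Averaging over the prior gives a fixed instance satisfying (b) or (a) with gap $g$.

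**Step 1: The terms $\sqrt{H^3C}\,\bar\epsilon$ and $\sqrt{H^3C/n}$.** Take $\alpha=1$. The gadget starts uniformly on states $y_1,\dots,y_M$, each with reward one. At $y_i$, action $a$ moves to a zero-reward absorbing state with probability $(1-\tau\sigma_ia)/H$, and otherwise stays. Here $\tau\le1/2$ and $\sigma\in\{\pm1\}^M$. The behavior policy is uniform at each $y_i$, so its occupancy does not depend on $\sigma$.

A policy with mean action $t_i$ at $y_i$ has value $v(\sigma_it_i)$ there, where

$$v(t)=\frac H{1+\gamma-\gamma\tau t},\qquad v'(t)\asymp H\tau\ \text{ on }[-1,1].$$

The optimal policy is $3$-covered, since $2v(1)/v(0)\le8/3$.

For the first term, take $M=|\mathcal S|-4$ and $\tau=c\min\{1,\sqrt{CH}\bar\epsilon\}$. The model is the instance with $\sigma=0$. For small $c$, we have $\chi^2(p_\sigma\|\hat p)=O(\tau^2/(CH))\le\epsilon^2$. Changing one sign changes the data law by $O(n\tau^2/(CHM))$ in KL divergence, hence by at most $1/10$ in total variation.

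For uniform $\sigma$, the fraction of indices with $\sigma_it_i\le0$ therefore has mean at least $0.45$. So it is at least $1/4$ with probability at least $1/4$. By (10), alternative (b) holds with gap $\gtrsim H\tau$.

For the second term, take $M=1$ and $\tau=c\min\{1,\sqrt{CH/n}\}$. The null and the model have $\sigma=1$, and the alternative has $\sigma=-1$. The same KL bound applies. The two-prior argument with $\Pi=\{\pi_0\ge1/2,\ t_1\ge1/2\}$ gives a gap $\gtrsim H\tau$.

**Step 2: The product term.** Assume $\bar\epsilon>0$. The gadget has a start state $s_1$, a good absorbing state with reward one, and a bad absorbing state. It also has $M=\lfloor(|\mathcal S|-6)/2\rfloor\asymp K$ weighted *cells* of two states each. Only the good state pays a reward.

At $s_1$ the behavior policy is uniform. With probability $1/4$, action $+$ leads to the good state and action $-$ to the bad state. With probability $3/4$, either action leads to a cell chosen in proportion to its weight. There are two kinds of cell.

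- In a *flat* cell, either action at $s_1$ leads to a uniform state of the cell. Each state then moves to the good or bad state with equal probability.
- In a *polarized* cell, action $+$ leads to one state, which moves to the bad state. Action $-$ leads to the other, which moves to the good state. The prior assigns these roles uniformly, independently across cells.

The behavior value is always $v_0=\gamma H(1+3\gamma)/8$, and the optimal policy is $2$-covered. If $\phi$ is the fraction of weight on polarized cells and $t$ is the mean action at $s_1$, then

$$v^\pi-v_0=t\gamma H(1-3\gamma\phi)/8.\tag{11}$$

The model has equal weights and only flat cells.

*The priors.* Let $k=\lceil\log_2K\rceil$. Take the Chebyshev nodes $\lambda_i=\sin^2\frac{(2i-1)\pi}{4k}$ for $1\le i\le k$. They satisfy $\lambda_i\ge(2i-1)^2/(4k^2)$, so $\sum_i1/\lambda_i\le5k^2$. In terms of the Chebyshev polynomials $\mathsf T_j$, their Lagrange basis is

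$$\ell_i(\lambda)=\frac1k\Big(1+2\sum_{j=1}^{k-1}\mathsf T_j(1-2\lambda_i)\mathsf T_j(1-2\lambda)\Big).$$

In particular, $|\ell_i|\le2$ on $[0,1]$. For a small constant $c_1$, set

$$\lambda_0=\frac{c_1\bar\epsilon}{k^2}\sqrt{\frac nK}\le\lambda_1,\qquad\omega_0=1,\qquad\omega_i=|\ell_i(\lambda_0)|\frac{\lambda_0^2}{\lambda_i^2}e^{\lambda_i-\lambda_0}.$$

Then $\sum_{i\ge1}\omega_i\lambda_i\le30k^2\lambda_0^2$. Interpolating $\lambda^{j-2}$ at the nodes gives

$$e^{-\lambda_0}\lambda_0^j=\sum_{i\ge1}\mathrm{sgn}(\ell_i(\lambda_0))\,\omega_ie^{-\lambda_i}\lambda_i^j\qquad(2\le j\le k+1).\tag{12}$$

Each cell independently receives a type $i\in\{0,\dots,k\}$ with probability proportional to $\omega_i$, and gets weight $\lambda_i$. Under the null, a cell is polarized exactly when $i\ge1$ and $\ell_i(\lambda_0)>0$. Under the alternative, flat and polarized are interchanged. Take $\alpha=\min\{1,c_2CH\lambda_0M/n\}$ for a small constant $c_2$.

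Call a transition into or out of a cell a *cell transition*. Its probability $m_c$ is the same in all instances, and

$$m_c\le5\alpha/(CH)\le5c_2\lambda_0M/n.$$

All other transitions have the same law in all instances.

*The null is close to the model.* The total weight is at least $\lambda_0M$. By Markov's inequality, with probability at least $9/10$ the fraction $\phi'$ of weight on nonzero types is at most $300k^2\lambda_0\le1/6$. On this event, $\phi\le1/6$ under the null and $\phi\ge5/6$ under the alternative.

Under the null, the conditional law of a cell transition shares mass at least $1-\phi'$ with that of the model. Hence, for small constants,

$$\mathrm{Hel}^2(p,\hat p)\le2m_c\phi'\le3000c_2k^2\lambda_0^2M/n\le\epsilon^2 .$$

*The priors are indistinguishable.* First suppose that each cell of weight $\lambda$ independently supplies $\mathrm{Poisson}(\lambda)$ cell transitions. Let $\mathsf A_j$ and $\mathsf B_j$ be the laws of $j$ transitions from a flat cell and a polarized cell, the latter averaged over the assignment of roles. Then $\mathsf A_0=\mathsf B_0$ and $\mathsf A_1=\mathsf B_1$.

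On outcomes with $j$ transitions, the two laws for one cell differ by a multiple of $\mathsf B_j-\mathsf A_j$. By (12), this multiple vanishes for $2\le j\le k+1$. All weights are at most one, so the total variation over all cells is at most $M/(k+2)!\le0.01$.

Given the instance and their number, the pooled transitions in random order are i.i.d. cell transitions. We can use them to simulate the real dataset, unless there are fewer of them than an independent $\mathrm{Bin}(n,m_c)$ count. That event has probability at most $0.02$ for small $c_2$:

- If $\lambda_0M\le400$, the binomial count is nonzero with probability at most $2000c_2$.
- Otherwise, the Poisson total is below $\lambda_0M/2$ with probability at most $0.01$, and the binomial count exceeds $\lambda_0M/2$ with probability at most $10c_2$.

The two data laws are thus within $0.05$ in total variation. By (10) and (11), the two-prior argument with $\Pi=\{\pi_0\ge1/2,\ t\ge1/2\}$ gives a gap of order

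$$\alpha H\gtrsim\min\Big\{H,\ \frac{H^2C\bar\epsilon\sqrt{K/n}}{\log^2K}\Big\}.$$

**Step 3: The term $H^3C\sqrt K/n$.** We hide a slow drift that has no effect on the behavior occupancy but carries the apparently optimal policy to a rare set of unrewarding states.

Let $k=\lceil2\log_2H\rceil$ and $b=2^{k+1}-1\in[H^2,4H^2]$. The gadget has $M=\lfloor(|\mathcal S|-3)/b\rfloor$ blocks of $b$ states. Its initial distribution and behavior policy are uniform. Take $\alpha=\min\{1,c_3CH^2\sqrt{|\mathcal S|}/n\}$ for a small constant $c_3$. Since $|\mathcal S|\ge H^9$, the expected number $N$ of gadget transitions satisfies

$$\frac{N^2}{H^4Mb}\lesssim c_3^2,\qquad\frac{N(k+1)}M\lesssim c_3.\tag{13}$$

The null is also the model. In it, the next state is always uniform, action $+$ pays a Bernoulli reward of mean $(1-1/b)/2$, and action $-$ pays zero. Thus $v_0=H(1-1/b)/4\ge H/5$, and the optimal policy is $2$-covered. If $\bar\pi$ is the average of $\pi(-|s)$ over the gadget, then $v^\pi=2v_0(1-\bar\pi)$. Every policy outside $\Pi=\{\pi_0\ge1/2,\ \bar\pi\le1/100\}$ has regret $\gtrsim\alpha H$.

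Under the alternative, each block independently receives a uniformly random labeling $\sigma$ with $2^{k-i}$ states at *level* $i$, for $0\le i\le k$. Put $\omega_i=2^{k-i}/b$ and

$$\lambda_i=\min\{1/2,(40/H)(5/4)^i\}\quad(0\le i<k),\qquad\lambda_{-1}=\lambda_k=0.$$

From level $i$, action $+$ moves up one level with probability $\lambda_i$, and action $-$ moves down one level with probability $2\lambda_{i-1}$. Otherwise the level is unchanged. Call these level kernels $P_\pm$. The next state is uniform among all states at the resulting level.

Action $+$ pays an independent $\mathrm{Bernoulli}(1/2)$ reward below level $k$. All other rewards are zero. Since

$$(\omega P_\pm-\omega)_i=\pm\omega_i(2\lambda_{i-1}-\lambda_i),\tag{14}$$

the behavior policy preserves the uniform distribution and again has value $v_0$.

*Outputs in $\Pi$ are unsafe.* By (13), with probability at least $19/20$ the gadget transitions touch at most $M/200$ blocks. Given the data and the output, the labelings of the other blocks remain independent and uniform, because the likelihood does not involve them.

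Apply Hoeffding's inequality over those blocks. Except with probability $(k+1)e^{-M/20000}\le1/20$, the average of $\pi(-|s)$ on every level is at most $\bar\pi+1/100$. For $\pi\in\Pi$, this is at most $1/50$. At each time the state is uniform given its level $i_t$, so $\Pr(a_t=-)\le1/50$.

Let $\Psi(i)=\sum_{j=i}^{k-1}1/\lambda_j$. For $H\ge300$, we have $0\le\Psi\le2k+H/8\le H/4$. The transition probabilities give

$$\mathbb E[\Psi(i_t)-\Psi(i_{t+1})]\ge\Pr(a_t=+,\,i_t<k)-2\Pr(a_t=-).$$

The discounted sum of the left side is at most $H/4$. Hence $v^\pi\le\frac12(H/4+H/25)\le v_0-H/20$. By (10), the loss against $\pi_\beta$ is $\gtrsim\alpha H$.

*The priors are indistinguishable.* Let $o=(a,r)$ be the action and reward of a gadget transition, and let $p_o$ be its null probability. If the two states have levels $i$ and $j$, the likelihood ratio against the null is $R_o(i)P_a(i,j)/\omega_j$. Here $R_o$ is the ratio of reward probabilities. It lies in $[0,2]$, and under $\omega$ it has mean one and variance $O(1/b)$.

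Put $\mathbf v=\sqrt\omega$ and $A_o(i,j)=R_o(i)P_a(i,j)\sqrt{\omega_i/\omega_j}$. This matrix is tridiagonal with bounded entries, so $\|A_o\|_{\rm op}\lesssim1$. Write

$$A_o\mathbf v=\mathbf v+\mathbf x_o,\qquad A_o^\top\mathbf v=\mathbf v+\mathbf y_o .$$

Both $\mathbf x_o$ and $\mathbf y_o$ are orthogonal to $\mathbf v$. The variance bound gives $\|\mathbf x_o\|^2\lesssim H^{-2}$. By (14),

$$\|\mathbf y_o\|^2\lesssim\|\mathbf x_o\|^2+H^{-2}\sum_i2^{-i}(25/16)^i\lesssim H^{-2}.$$

Take independent labelings $\sigma,\sigma'$, and let $\Omega(i,i')$ be the fraction of states labeled $(i,i')$. Define

$$Z(i,i')=\frac{\Omega(i,i')}{\sqrt{\omega_i\omega_{i'}}}-\mathbf v_i\mathbf v_{i'},$$

so that $Z\mathbf v=Z^\top\mathbf v=0$. For one gadget transition, the null expectation of the product of the two likelihood ratios is

$$\sum_op_o\big\langle A_o,(\mathbf v\mathbf v^\top+Z)A_o(\mathbf v\mathbf v^\top+Z)^\top\big\rangle\le1+Y+c_4\|Z\|_F^2,$$

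where $Y=\sum_op_o(\mathbf x_o^\top Z\mathbf x_o+\mathbf y_o^\top Z\mathbf y_o)$ and $c_4$ is universal. The divergence of the alternative data law from the null therefore satisfies

$$1+\chi^2\le\mathbb Ee^{N(Y+c_4\|Z\|_F^2)}\le\big(\mathbb Ee^{2NY}\big)^{1/2}\big(\mathbb Ee^{2c_4N\|Z\|_F^2}\big)^{1/2}.$$

The matrix $Z$ is the average of $M$ independent centered matrices $Z_1,\dots,Z_M$, defined in the same way within each block. Since a block's overlap fractions satisfy $\Omega(i,i')\le\omega_{i'}$, we have $\|Z_1\|_F^2\le k+1$.

For $\mathbf x\perp\mathbf v$, let $g=\mathbf x/\sqrt\omega$, which has mean zero in each block. Then $\mathbf x^\top Z_1\mathbf x=\frac1b\sum_sg(\sigma(s))g(\sigma'(s))$, summed over the block. This permutation statistic is bounded by $\|\mathbf x\|^2$ and has variance $\|\mathbf x\|^4/(b-1)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, together with (13),

$$\mathbb Ee^{2NY}\le\exp\big(O(N^2/(H^4Mb))\big)=e^{O(c_3^2)}.$$

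Next, $\mathbb E\|Z\|_F\le\sqrt{(k+1)/M}$, and the bounded differences inequality gives

$$\Pr\Big(\|Z\|_F>(1+y)\sqrt{(k+1)/M}\Big)\le e^{-y^2/2}\qquad(y\ge0).$$

By (13), this implies $\mathbb Ee^{2c_4N\|Z\|_F^2}=1+O(c_3)$. For small $c_3$, the data laws are within $1/10$ in total variation. The two-prior argument gives a gap $\gtrsim\alpha H\gtrsim\min\{H,H^3C\sqrt K/n\}$.

This covers every term of $R$. Steps 1 and 3 lose no logarithm, and their instances for (b) satisfy $\chi^2(p\|\hat p)\le\epsilon^2$. This proves the last assertion of the proposition. ∎
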